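\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Tight Error Bounds for Multi-view Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the worst-case error of the
supervised and semi-supervised multi-view SVMs for which Sun, Shawe-Taylor and
Mao gave PAC-Bayes bounds. Suppose that a weight vector of norm at most $B$ has
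unit margin in both views and makes them agree exactly. With $n$ examples of
which $m$ are labeled, and with co-regularization weight $C_2$, the worst-case
error at fixed confidence has order
$B^2/m+(B^2/n)\ln(2+\min\{C_2,n/B^2\})$. Hence the PAC-Bayes rate cannot be
improved for the supervised algorithm when $C_2$ is polynomially large in
$m/B^2$, and can be improved otherwise. Enforcing a correct agreement assumption
can make the algorithm worse than a single-view SVM by an unbounded factor. The
upper bound follows from a margin bound for regularized minimization of any
convex loss, in which the sample size inside the usual logarithm is replaced by
a quantity computed from the margins and loss gradients at the solution.
\end{abstract}

\section{Introduction}

In multi-view learning each example has several descriptions, such as the text
of a web page and the text of the links that point to it \citep{BM98}. A
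standard way to use them is co-regularization, which trains one predictor per
view and penalizes the disagreement between the predictors \citep{SNB05,F06}.

\citet{SSM14} brought PAC-Bayes analysis to this setting. They derived eight
bounds and evaluated them on two algorithms, the multi-view support vector
machine (MvSVM) and its semi-supervised version (SMvSVM). They also suggested
that other techniques might tighten the bounds. The room for tightening is set
by the true error of the two algorithms. To our knowledge this error has not
been determined even in the ideal case, where a weight vector of norm at most
$B$ has unit margin in both views and makes them agree exactly. With $m$ labeled
examples, the PAC-Bayes bounds then give the rate $B^2\ln(m/B^2)/m$, whereas the
classical lower bound is $B^2/m$.

Earlier analyses of co-regularization used Rademacher complexity
\citep{F06,RB07}, with bounds of order $m^{-1/2}$. Algorithmic stability
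\citep{BE02} was later combined with multi-view PAC-Bayes analysis by
\citet{SYSM22}. Stability constants grow polynomially with the weights of the
loss terms, so this approach is suited to small weights.

For a single view, \citet{LS25} obtained a tight margin bound that holds
uniformly over classifiers. Its logarithm is necessary by a result of
\citet{GKL20}, but their bad classifier is chosen by an adversary after the
sample is drawn. \citet{HK21,HK26} removed the logarithm for the hard-margin
SVM, and theirs is the work closest to ours. One might expect the same for the
MvSVM, which only adds a convex penalty that vanishes at the target.

We show that this expectation is false, and find the correct rate. If $n$ is the
total number of labeled and unlabeled examples and $C_2$ is the weight of the
agreement penalty, the worst-case error at confidence $1-\delta$ has order
$\min\{1,\Gamma\}$, where
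\begin{equation}\label{eq:rate}
\Gamma=\frac{B^2+\ln(1/\delta)}{m}
+\frac{B^2}{n}\ln\Big(2+\min\Big\{C_2,\frac{n}{B^2}\Big\}\Big).
\end{equation}
Specifically, we first prove an empirical margin bound for every convex loss and
every strongly convex regularizer. Applied to the multi-view algorithms, it
depends only logarithmically on $C_2$, for any data distribution. We then
construct a distribution on which this logarithm is attained, although the SVMs
trained on either view or on the concatenated views make no errors at all.

Several ideas come from earlier work. Bounding moments of the error by counting
subsets of an enlarged sample is in the spirit of the sampling lemmas of
\citet{GW01}. As we understand it, \citet{HK26} count such subsets for the
hard-margin SVM by paying for entropy with the variance of the solution, and we
claim no credit for that scheme. To treat general losses we add a covariance
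inequality and a concave potential, which is the source of the logarithm. Data
dependent quantities were placed inside the logarithm of VC bounds by
\citet{H16}. Coupon collecting is the usual source of logarithmic lower bounds
\citep{AO07}, and \citet{HLR23} proved a lower bound of this kind for AdaBoost.
In our example the unique solution of the convex program itself finds the
missing coupons and misclassifies them.

Section~\ref{sec:pre} recalls the algorithms and their PAC-Bayes rate.
Section~\ref{sec:margin} develops the margin bound for convex losses, and
Section~\ref{sec:upper} applies it to supervised and semi-supervised multi-view
learning. The matching lower bounds are in Section~\ref{sec:lower}, and
Section~\ref{sec:con} concludes.

\section{Multi-view SVMs and Their PAC-Bayes Bounds}
\label{sec:pre}

Let $\D$ be a distribution of $(\x,y)$, where $y\in\{-1,1\}$ and
$\x=[\x_1^\top,\x_2^\top]^\top$ concatenates two views. We assume $\|\x\|\le1$
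and write $\tx=[\x_1^\top,-\x_2^\top]^\top$. The dimension is finite but
arbitrary. A weight vector $\w=[\w_1^\top,\w_2^\top]^\top$ has margin
$y\w^\top\x$, disagreement $\w^\top\tx$, and true error
\[
e_\D(\w)=\Pr\nolimits_{(\x,y)\sim\D}(y\w^\top\x\le0).
\]
The letter $c$ denotes positive absolute constants that may change from line to
line.

We are given $m\ge1$ labeled and $u\ge0$ unlabeled independent examples, and put
$n=m+u$. View $v$ of example $i$ is written $\x_{iv}$. The SMvSVM of
\citet[Section~7]{SSM14} returns the unique minimizer $\hw$ of
\begin{equation}\label{eq:obj}
\frac12\|\w\|^2
+C_1\sum_{i=1}^m\sum_{v=1}^2\big(1-y_i\w_v^\top\x_{iv}\big)_+
+C_2\sum_{i=1}^n(\w^\top\tx_i)^2 ,
\end{equation}
and the MvSVM is the case $u=0$. We denote the minimum value by $F$. Throughout,
$C_1\ge1$ and $C_2\ge0$ are fixed before the data are drawn.

For $B\ge1$, let $\mathcal P_B$ be the class of distributions for which some
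$\w^*$ with $\|\w^*\|\le B$ satisfies
\[
y\,\w_1^{*\top}\x_1=y\,\w_2^{*\top}\x_2\ge1\quad\text{almost surely.}
\]
On this class, substituting $\w^*$ into (\ref{eq:obj}) gives
$\|\hw\|^2\le2F\le B^2$.

For a distribution $Q$ over weight vectors, let $E_{Q,\D}$ and $\hat E_{Q,S}$ be
its average true and empirical errors. Let $KL_+(a\|b)$ be the binary KL
divergence if $b>a$, and zero otherwise.

\begin{theorem}[PAC-Bayes bound, \citealp{LST02,L05}]\label{thm:pb}
For any $\D$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over
$S\sim\D^m$, every Gaussian $Q$ with identity covariance satisfies
\[
KL_+(\hat E_{Q,S}\|E_{Q,\D})\le\frac{\mu^2/2+\ln((m+1)/\delta)}{m},
\]
where $\mu$ is the norm of the mean of $Q$. The true error of the mean is at
most $2E_{Q,\D}$.
\end{theorem}

Suppose that $\|\w\|\le B$ and that $k(\w)$ examples of $S$ have margin below
one. Center $Q$ at $t\w$ with $t^2=2\ln(e+m/B^2)$. Then
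$\hat E_{Q,S}\le k(\w)/m+e^{-t^2/2}\le(k(\w)+B^2)/m$. Since
$b\le2a+2KL_+(a\|b)$ and $\ln(m+1)\le B^2\ln(1+m/B^2)$, with probability at
least $1-\delta$ all such $\w$ satisfy
\begin{equation}\label{eq:pb}
e_\D(\w)\le c\,\frac{k(\w)+B^2\ln(e+m/B^2)+\ln(1/\delta)}{m}.
\end{equation}
The first two multi-view bounds of \citet{SSM14}, and their first
semi-supervised bound, add agreement terms to the numerator in
Theorem~\ref{thm:pb}. These terms total $O(1+\mu^2)$ when the width $\sigma$ of
their prior is at least one and $\ln(3/\delta)\le m$. Those bounds therefore
also give (\ref{eq:pb}), which we call the PAC-Bayes rate.

\section{A Margin Bound for Convex Losses}
\label{sec:margin}

This section does not use the two views. Let $\Omega$ be a real-valued function
such that $\Omega(\w)-\frac12\|\w\|^2$ is convex, and let $\ell_j$ be finitely
many real-valued convex functions. For a set $T$ of deleted indices, define
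\[
\w_T=\arg\min_\w\Big\{\Omega(\w)+\sum_{j\notin T}\ell_j(\w)\Big\}.
\]
By optimality there are subgradients $\g_j\in\partial\ell_j(\w_T)$, $j\notin T$,
with $-\sum_{j\notin T}\g_j\in\partial\Omega(\w_T)$. We fix a choice that
minimizes
\[
\sum_{j\notin T}\min\{\|\g_j\|,\|\g_j\|^2\},
\]
and call this sum the \emph{gradient mass} of $\w_T$. For $j\in T$ we set
$\g_j=\mathbf0$.

Now let $T$ be random. Write $V=\E\|\w_T-\E\w_T\|^2$ and $p_j=\Pr(j\in T)$, and
call $j$ \emph{open} if $0<p_j<1$. For an event $A$ with $0<\Pr(A)<1$, define
\[
\Delta(A)=\E[\w_T\mid A]-\E[\w_T\mid A^c],
\]
and abbreviate $\Delta_j=\Delta(\{j\in T\})$. The first inequality attributes
the variance of the solution to individual deletions.

\begin{theorem}[Covariance inequality]\label{thm:cov}
For any distribution of $T$,
\[
V\le\sum_{j\ \mathrm{open}}p_j\,\|\Delta_j\|\,\E\|\g_j\| .
\]
\end{theorem}

\begin{proof}
Write $\Cov(\mathbf a,\mathbf b)=\frac12\E(\mathbf a-\mathbf a')^\top
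(\mathbf b-\mathbf b')$, where primes denote an independent copy. Strong
convexity of $\Omega$ gives $V\le-\sum_j\Cov(\g_j,\w_T)$. Conditionally on
$j\in T$, the covariance of $\g_j$ and $\w_T$ is zero. Conditionally on
$j\notin T$ it is nonnegative, because subgradients of a convex function are
monotone. Thus $\Cov(\g_j,\w_T)\ge0$ if $j$ is not open. If $j$ is open, the law
of total covariance gives
\[
\Cov(\g_j,\w_T)\ge-p_j(1-p_j)\,\E[\g_j\mid j\notin T]^\top\Delta_j
=-p_j(\E\g_j)^\top\Delta_j .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We use this inequality to count the sets whose members all receive a low score
when the set is deleted.

\begin{theorem}[Number of deletion sets]\label{thm:count}
Let $\z_j$ be vectors with $\|\z_j\|\le1$, let $\gamma\in\mathbb R$, $W>0$ and
$G\ge0$, and let $1\le q\le k$ be integers. Let $\F$ be the family of sets $T$
of size $q$ such that
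\begin{enumerate}
\item[(i)] $\z_j^\top\w_T\le\gamma$ for every $j\in T$;
\item[(ii)] $\z_j^\top\w_T<\gamma+1$ for at most $k$ indices $j\notin T$;
\item[(iii)] $\|\w_T\|^2\le W$, and the gradient mass of $\w_T$ is at most $G$.
\end{enumerate}
Then, with $K=k+q$ and $M=G+K+4W$,
\[
|\F|\le\Big(\frac{eK}{q}\Big)^q\Big(\frac{4M}{W}\Big)^{8W}.
\]
\end{theorem}

\begin{proof}
\emph{The potential.}
Put $\alpha=\ln(K/q)$, $\beta=\ln(K/k)$ and $\tau=8(W/M)^2$. Then
$e^{-\alpha}+e^{-\beta}=1$, $\beta\le\ln2\le\alpha$ and $\tau\le1/2$. For
$T\in\F$ define the scores $s_j=\z_j^\top\w_T-\gamma$ and the nonnegative
charges
\[
\chi_j=(\alpha-\beta)\,I(j\in T)+(1+2\tau)\beta\,I(s_j<1),
\]
where $I$ is the indicator function. At most $K$ scores are below one. Since
$\beta k\le q$ and $2\tau K\le16W^2/M\le4W$,
\begin{equation}\label{eq:charge}
\sum_j\chi_j\le\alpha q+\beta k+2\tau\beta K\le q\ln(eK/q)+3W .
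\end{equation}
The function $\Phi(V)=8V\ln(eM/V)$, with $\Phi(0)=0$, is concave and increasing
on $[0,M]$. We claim that for every nonempty $\mathcal G\subseteq\F$, with $T$
uniform on $\mathcal G$,
\begin{equation}\label{eq:claim}
\ln|\mathcal G|\le\Phi(V)+\sum_{j\ \mathrm{open}}\E\chi_j .
\end{equation}
The theorem follows from (\ref{eq:charge}) and (\ref{eq:claim}), because
$V\le W$ and $e^{11/8}<4$.

\emph{The induction.}
We prove (\ref{eq:claim}) by induction on $|\mathcal G|$. It is trivial for a
single set, so let $|\mathcal G|\ge2$, in which case some index is open. Split
$\mathcal G$ by an event $A$ of probability $p\in(0,1)$. With $h$ the binary
entropy,
\[
\ln|\mathcal G|=h(p)+p\ln|A|+(1-p)\ln|A^c| .
\]
Apply the induction hypothesis to both parts and average. The average of the two
variances is $V-p(1-p)\|\Delta(A)\|^2$. An index that is not open remains so in
both parts. Hence the averaged sum of charges does not increase, and it
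decreases by at least $\E\chi_j$ if $A=\{j\in T\}$. By concavity and
monotonicity of $\Phi$, the claim holds for $\mathcal G$ in either of the
following cases.
\begin{enumerate}
\item[(a)] Some open $j$ has $h(p_j)\le\E\chi_j$.
\item[(b)] $V>0$, and some event has
$h(p)\le\Phi'(V)\,p(1-p)\|\Delta(A)\|^2$.
\end{enumerate}
We suppose that both fail and derive a contradiction.

\emph{Open indices are rarely deleted.}
Let $j$ be open. Gibbs' inequality gives
$h(p_j)\le\alpha p_j+\beta(1-p_j)=(\alpha-\beta)p_j+\beta$. As
$(1+2\tau)(1-\tau)\ge1$, the failure of (a) implies
\begin{equation}\label{eq:high}
\Pr(s_j\ge1)>\tau .
\end{equation}
Also $\Pr(s_j\le0)\ge p_j>0$, so $V>0$. Put $\eta=V/M\le1/4$, so that
$\Phi'(V)=8\ln(1/\eta)$ and $8\eta^2\le\tau$. For $p\le1/2$ we have
\[
\frac{h(p)}{p(1-p)}=\ln\frac1p+\frac{p}{1-p}\ln\frac1p+\frac1p\ln\frac1{1-p}
\le\ln\frac8p ,
\]
since the last two summands increase with $p$. The failure of (b) therefore
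gives, for every event $A$ of probability $p\in(0,1)$,
\begin{equation}\label{eq:rare}
\min\{p,1-p\}<8\,\eta^{8\|\Delta(A)\|^2}.
\end{equation}
On one of the disjoint events $\{s_j\le0\}$ and $\{s_j\ge1\}$, the conditional
mean of $s_j$ is at distance at least $1/2$ from $\E s_j$. That event has
$\|\Delta(A)\|\ge1/2$. By (\ref{eq:rare}), the two events cannot both have
probability at least $8\eta^2$. In view of (\ref{eq:high}), we obtain
$p_j\le\Pr(s_j\le0)<8\eta^2\le1/2$.

Combine this with (\ref{eq:rare}) for $A=\{j\in T\}$. With
$\rho_j=\max\{1/2,\|\Delta_j\|\}$, the result is $p_j<8\eta^{8\rho_j^2}$. The
function $t\mapsto t\eta^{8t}$ decreases for $t\ge1/4$, so
\begin{equation}\label{eq:small}
p_j\rho_j^2\le2\eta^2,\qquad p_j\rho_j\le4\eta^2\le\eta .
\end{equation}

\emph{The contradiction.}
For every $t\ge0$ and every open $j$,
\[
t\,p_j\rho_j\le\eta\min\{t,t^2\}+\eta p_j/2 .
\]
For $t\ge1$ this follows from the second part of (\ref{eq:small}). For $t\le1$
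it follows from the first part and
$tp_j\rho_j\le\eta t^2+p_j^2\rho_j^2/(4\eta)$. Take $t=\|\g_j\|$ and use
Theorem~\ref{thm:cov}, condition (iii) and $\sum_jp_j=q$. We get
$V\le\eta(G+q/2)<\eta M=V$, which is impossible.
\end{proof}

The count does not involve the total number of indices. This is what removes the
sample size from the logarithm in the next theorem, whose proof is in
Appendix~\ref{app:margin}.

\begin{theorem}[Margin bound for convex losses]\label{thm:margin}
Fix $\Omega$ as above and a measurable real-valued loss $\ell(\w;\x,y)$ that is
convex in $\w$. Let $\hw$ minimize $\Omega(\w)+\sum_{i=1}^m\ell(\w;\x_i,y_i)$.
Let $\hat G$ be its gradient mass, let $\hat k$ be the number of training
examples with margin below one, and let $\hat W=\max\{1,\|\hw\|^2\}$. For any
$\D$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over
$S\sim\D^m$,
\[
e_\D(\hw)\le\frac{\hat k+c\sqrt{\hat kH}+cH}{m},
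\qquad\text{where}\quad
H=\hat W\ln\Big(e+\frac{\hat G+\hat k}{\hat W}\Big)+\ln\frac1\delta .
\]
\end{theorem}

No smoothness or Lipschitz condition is imposed on the loss, and the loss need
not be a function of the margin. We will use the simpler consequence
\begin{equation}\label{eq:simple}
e_\D(\hw)\le c\,\frac{\hat k+\hat W\ln(e+\hat G/\hat W)+\ln(1/\delta)}{m},
\end{equation}
which follows from $\hat W\ln(1+\hat k/\hat W)\le\hat k$. This is the PAC-Bayes
rate with $\hat G$ in place of $m$ inside the logarithm. Its right-hand side
increases with each of $\hat k$, $\hat W$ and $\hat G$.

\section{Multi-view Upper Bounds}
\label{sec:upper}

We return to the minimizer $\hw$ of (\ref{eq:obj}). Let $r_i=\hw^\top\tx_i$, let
$\xi_{iv}=(1-y_i\hw_v^\top\x_{iv})_+$, and let $\bar\x_{iv}$ be $\x_{iv}$ padded
with zeros in the other view. The optimality condition is
\begin{equation}\label{eq:kkt}
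\hw=\sum_{i=1}^m\sum_{v=1}^2\lambda_{iv}y_i\bar\x_{iv}
-\sum_{i=1}^n2C_2r_i\tx_i .
\end{equation}
Here $0\le\lambda_{iv}\le C_1$, with $\lambda_{iv}=C_1$ if $\xi_{iv}>0$ and
$\lambda_{iv}=0$ if $y_i\hw_v^\top\x_{iv}>1$.

\begin{theorem}\label{thm:kkt}
We have $\sum_{i,v}\lambda_{iv}\le2F$ and $\sum_i(2C_2r_i)^2\le4C_2F$. At most
$2F$ labeled examples have $y_i\hw^\top\x_i<2$.
\end{theorem}

\begin{proof}
The conditions on the multipliers give
$\lambda_{iv}y_i\hw_v^\top\x_{iv}=\lambda_{iv}-C_1\xi_{iv}$. The inner product
of (\ref{eq:kkt}) with $\hw$ thus yields
\[
\sum_{i,v}\lambda_{iv}=\|\hw\|^2+C_1\sum_{i,v}\xi_{iv}+2C_2\sum_ir_i^2\le2F .
\]
The second inequality follows from $C_2\sum_ir_i^2\le F$. If
$y_i\hw^\top\x_i<2$, then $\xi_{iv}>0$ in some view, where
$\lambda_{iv}=C_1\ge1$.
\end{proof}

\subsection{Arbitrary Distributions}

The first bound is computed from the optimal value of the training problem.

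\begin{theorem}[Multi-view bound]\label{thm:mv}
For any $\D$, any $u\ge0$ and any $\delta\in(0,1]$, with probability at least
$1-\delta$,
\[
e_\D(\hw)\le c\,\frac{(1+F)\ln(2+C_2)+\ln(1/\delta)}{m}.
\]
\end{theorem}

\begin{proof}
Condition on the unlabeled examples and include their agreement terms in
$\Omega$. The loss of a labeled example consists of its two hinge terms and its
agreement term. By (\ref{eq:kkt}), we can take subgradients with
$\|\g_i\|\le\lambda_{i1}+\lambda_{i2}+2C_2|r_i|$. For $s,t\ge0$ we have
$\min\{s+t,(s+t)^2\}\le2s+4t^2$. Theorem~\ref{thm:kkt} therefore gives
$\hat G\le4F+16C_2F$ and $\hat k\le2F$, while $\hat W\le1+2F$. Substitute these
into (\ref{eq:simple}).
\end{proof}

The factor $\ln(2+C_2)$ arises only from the agreement terms of the labeled
examples. If those terms are dropped from (\ref{eq:obj}), the same proof gives
$\hat G\le2F$, and the factor disappears for every $C_2$.

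\subsection{The Effect of Unlabeled Examples}

The SMvSVM keeps those terms, but unlabeled examples reduce their cost. The next
theorem is proved in Appendix~\ref{app:semi}. It uses Theorem~\ref{thm:count}
twice, once for the hinge terms and once for the agreement terms.

\begin{theorem}[Semi-supervised multi-view bound]\label{thm:semi}
For any $\D\in\mathcal P_B$, any $u\ge0$ and any $\delta\in(0,1]$, with
probability at least $1-\delta$ we have $e_\D(\hw)\le c\,\Gamma$, where $\Gamma$
is defined in (\ref{eq:rate}).
\end{theorem}

\section{Multi-view Lower Bounds}
\label{sec:lower}

The hard distribution is built from $L$ mutually orthogonal regular simplices,
each with $N+1$ vertices, where $N\ge40$. Let $\mathbf e_{l,j}$, for
$1\le l\le L$ and $0\le j\le N$, be orthonormal vectors, and put
\[
\vv_{l,j}=\mathbf e_{l,j}-\frac1{N+1}\sum_{j'=0}^N\mathbf e_{l,j'},
\qquad \kappa=\frac{20}{N+1}<\frac12 .
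\]
An example has a uniformly random label $y$ and an independent type. Each
\emph{rare} type $(l,j)$ with $1\le j\le N$ has probability $p$ and parameters
$(\vv,s)=(\vv_{l,j},\kappa)$. The \emph{common} type has the remaining
probability and parameters $(\vv,s)=(\mathbf0,0)$. The vertices $\vv_{l,0}$
never occur. The two views are
\begin{equation}\label{eq:data}
\x_1=\tfrac13\,[\,y,\ y\vv^\top,\ 1\,]^\top,\qquad
\x_2=\tfrac13\,[\,y(1+s),\ 1\,]^\top .
\end{equation}
Then $\|\x\|\le1$. The last coordinates are the constant features that
\citet{SSM14} use in place of bias terms.

Write $\w_1=3[a_1,\bm\theta^\top,b_1]^\top$ and $\w_2=3[a_2,b_2]^\top$. The
margins in the two views are
\begin{equation}\label{eq:margins}
a_1+\bm\theta^\top\vv+yb_1\qquad\text{and}\qquad(1+s)a_2+yb_2 .
\end{equation}
Both equal $1+s$ if $a_1=a_2=1$, $b_1=b_2=0$ and
$\bm\theta=-20\sum_l\mathbf e_{l,0}$. This weight vector has squared norm
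$9(2+400L)\le2^{12}L$. The distribution thus belongs to $\mathcal P_B$ whenever
$2^{12}L\le B^2$.

The example works because the vertices of each simplex sum to zero. Agreement
asks $\bm\theta$ for a small positive output at every observed vertex, and the
unobserved vertices must cancel the total. When only one rare type of a simplex
is unobserved, it receives a negative output large enough to overrule the other
view. Appendix~\ref{app:lower} turns this into the following theorem.

\begin{theorem}[Multi-view lower bound]\label{thm:lower}
Let $B\ge64$, $m\ge4B^2$, $u\ge0$ and $C_2\ge2^{26}$. There is a distribution
$\D\in\mathcal P_B$ such that, with probability at least $1/8$, both of the
following hold.
\begin{enumerate}
\item[(i)] For every $C_1\ge1$, the minimizer of (\ref{eq:obj}) satisfies
\[
e_\D(\hw)\ge c\,\frac{B^2}{n}\ln\Big(2+\min\Big\{C_2,\frac n{B^2}\Big\}\Big).
\]
\item[(ii)] The SVMs trained on the first view, on the second view and on the
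concatenated views, with any hinge weight $C\ge1$, have true error zero.
\end{enumerate}
If the penalty in (\ref{eq:obj}) is replaced by $C_2\sum_i|\w^\top\tx_i|$, the
same statement holds with the logarithm in (i) replaced by $\ln(2+n/B^2)$.
\end{theorem}

The last sentence concerns the penalty of SVM-2K \citep{F06} with zero
tolerance, for which a large constant weight already costs the full logarithm.
Part (i) with $u=0$ also shows that the dependence on $\hat G$ in
(\ref{eq:simple}) has the right order, since here $\hat k,\hat W\le B^2$ and
$\hat G\le(2+8C_2)B^2$. We can now combine the upper and lower bounds.

\begin{theorem}[Worst-case error of multi-view SVMs]\label{thm:main}
Let $B\ge64$, $m\ge1$, $u\ge0$, $C_1\ge1$, $C_2\ge0$ and $0<\delta\le1/100$. Let
$\varepsilon^*$ be the infimum of all $\varepsilon$ such that
$\Pr(e_\D(\hw)>\varepsilon)\le\delta$ for every $\D\in\mathcal P_B$. Then
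$\varepsilon^*$ is within absolute constant factors of $\min\{1,\Gamma\}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:semi}. For the lower bound, take
$d=\lfloor B^2/4\rfloor$ points with $\x_1=\x_2=\mathbf e_j/\sqrt2$, where the
$\mathbf e_j$ are orthonormal. Any labeling $(y_j)$ is realized with unit
margins and exact agreement by $\w_1=\w_2=\sqrt2\sum_jy_j\mathbf e_j$, and this
$\w$ has squared norm $4d\le B^2$.

Learning all labelings of $d\ge2$ points to error $\varepsilon\le1/8$, with
failure probability $\delta\le1/100$, requires
$c(d+\ln(1/\delta))/\varepsilon$ labeled examples \citep{BEHW89,EHKV89}. These
lower bounds hold for an input distribution known to the learner, so unlabeled
examples do not affect them. Hence
\[
\varepsilon^*\ge c\min\Big\{1,\frac{B^2+\ln(1/\delta)}{m}\Big\}.
\]
This suffices if $m<4B^2$ or $C_2<2^{26}$. Otherwise Theorem~\ref{thm:lower}
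supplies the second term of $\Gamma$.
\end{proof}

To interpret the theorem, fix $\delta$ and let $m/B^2\to\infty$. The worst-case
error of the MvSVM has the order of the PAC-Bayes rate exactly when
$C_2\ge(m/B^2)^{\Omega(1)}$. In that range no other prior, posterior or proof
technique can gain more than a constant factor in the worst case. For smaller
$C_2$ the rate can be improved by a factor of order $\ln(m/B^2)/\ln(2+C_2)$, and
Theorem~\ref{thm:mv} achieves this. The MvSVM attains the optimal rate $B^2/m$
exactly when $C_2$ stays bounded. The SMvSVM attains it exactly when
\[
m+u=\Omega\big(m\ln(2+\min\{C_2,m/B^2\})\big).
\]

\section{Conclusion}
\label{sec:con}

We have determined how far the multi-view PAC-Bayes bounds can be tightened for
the two algorithms on which they were evaluated, when the views have large
margins and agree exactly. The answer depends logarithmically on the
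co-regularization weight. The loss comes from imposing agreement on the labeled
examples, and it vanishes if agreement is imposed only on unlabeled examples or
if there are enough of them.

Our results concern worst-case rates. The constants are large and have not been
optimized, so we claim no numerical improvement on benchmark data, and the
results do not exclude gains from co-regularization on favorable distributions.
Theorem~\ref{thm:mv} covers label noise and approximate agreement through the
objective value, but we have not determined the exact dependence on these two
quantities.

\appendix

\section{Proof of Theorem~\ref{thm:margin}}
\label{app:margin}

Fix positive integers $W,G,k$ and a number $\delta'\in(0,1]$. Let $\mathcal E$
be the event that $\hat W\le W$, $\hat G\le G$ and $\hat k\le k$. Define
\[
H'=W\ln\Big(e+\frac{G+k}{W}\Big)+\ln\frac1{\delta'},\qquad
q=\big\lceil\max\{H',\sqrt{kH'}\}\big\rceil,
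\]
and put $K=k+2q$ and $M=G+K+4W$.

Draw $q$ further examples independently. Let $\F$ be the family of
Theorem~\ref{thm:count} for all $m+q$ examples, with $\z_j=y_j\x_j$, with
$\gamma=0$, and with $k+q$ in place of $k$. If $\mathcal E$ holds and $\hw$ errs
on all the new examples, then their indices form a member of $\F$. By
exchangeability, every set of size $q$ is equally likely to belong to $\F$.
Using $\binom{m+q}{q}\ge m^q/q!$ and $q!\le e\sqrt q\,(q/e)^q$, we obtain
\[
\E\big[e_\D(\hw)^q\,I(\mathcal E)\big]\le\frac{\E|\F|}{\binom{m+q}{q}}
\le e\sqrt q\,\Big(\frac Km\Big)^q\Big(\frac{4M}{W}\Big)^{8W}.
\]
By Markov's inequality, with probability at least $1-\delta'$, either
$\mathcal E$ fails or
\[
e_\D(\hw)\le\frac Km\,e^{X/q},\qquad
X=8W\ln\frac{4M}{W}+\ln\frac{e\sqrt q}{\delta'} .
\]

We next bound $X$. Since $1\le W\le H'$ and $q\le k+2H'$,
\[
\frac{4M}{W}\le16\Big(e+\frac{G+k}{W}\Big)\Big(1+\frac{H'}{W}\Big).
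\]
It follows that $W\ln(4M/W)\le5H'$ and $\ln q\le\ln(M/W)+\ln W\le6H'$. Thus
$X\le45H'$. As $H'\le q$, we have $e^{X/q}\le1+cH'/q$, and the bound becomes
\begin{equation}\label{eq:fixed}
e_\D(\hw)\le\frac{(k+2q)(1+cH'/q)}{m}\le\frac{k+c\sqrt{kH'}+cH'}{m}.
\end{equation}

Finally, take $\delta'=\delta/(5W^2G^2k^2)$. These numbers sum to less than
$\delta$ over all triples. By the union bound, with probability at least
$1-\delta$, inequality (\ref{eq:fixed}) holds for $W=\lceil\hat W\rceil$,
$G=\lfloor\hat G\rfloor+1$ and $k=\hat k+1$. Because
\[
\ln(WGk)\le3\ln W+2\ln\Big(e+\frac{G+k}{W}\Big)
\le5W\ln\Big(e+\frac{G+k}{W}\Big),
\]
this triple has $H'\le cH$. Together with $H\ge1$, this proves the theorem.

\section{Proof of Theorem~\ref{thm:semi}}
\label{app:semi}

Recall that $\|\hw\|^2\le2F\le B^2$. We intersect at most three events of
probability $1-\delta$. Replacing $\delta$ by $\delta/3$ at the end changes only
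the constant.

Suppose first that $u\le m$, so that $m\le n\le2m$. Theorem~\ref{thm:kkt} gives
$k(\hw)\le B^2$. The smaller of (\ref{eq:pb}) and the bound of
Theorem~\ref{thm:mv} is then at most $c\,\Gamma$.

Now let $u>m$. Give the unlabeled examples hidden labels, so that all $n$ pairs
are independent draws from $\D$. Let $k_U$ be the number of unlabeled examples
on which $\hw$ has margin below one, and put $q=\lceil B^2+\ln(1/\delta)\rceil$.
We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:trans}
k_U\le c\,qu/m .
\end{equation}
This is trivial if $q>u$, so assume $q\le u$.

Take $\Omega(\w)=\frac12\|\w\|^2+C_2\sum_{i=1}^n(\w^\top\tx_i)^2$, which is
symmetric in the $n$ examples. For $j\le m+q$, let $\ell_j$ be the sum of the
two weighted hinge terms of example $j$, and let $\z_j=y_j\x_j$. Apply
Theorem~\ref{thm:count} with $\gamma=1$ and $k=W=G=q$. For every $T$ of size
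$q$, the vector $\w_T$ is the SMvSVM solution for some choice of $m$ labeled
examples among the $n$. Conditions (ii) and (iii) therefore hold for every such
$T$, by Theorem~\ref{thm:kkt}. So the number of sets satisfying (i) is at most
$c_0^q$, where $c_0=2e\cdot28^8$.

By exchangeability, $\hw$ has margin at most one on any given $q$ unlabeled
examples with probability at most $c_0^q/\binom{m+q}{q}$. Hence
\[
\E\binom{k_U}{q}\le c_0^q\binom uq\Big/\binom{m+q}{q}
\le\Big(\frac{c_0u}{m}\Big)^q .
\]
Since $\binom{k_U}{q}\ge(k_U/q)^q$ when $k_U\ge q$, Markov's inequality gives
$\Pr(k_U\ge ec_0qu/m)\le e^{-q}\le\delta$. This proves (\ref{eq:trans}).

Next, condition on the labeled examples and include all their terms in
$\Omega$. Apply (\ref{eq:simple}) to the other $u$ examples, with the loss
$C_2(\w^\top\tx)^2$. Here $\hat k=k_U$ and $\hat W\le B^2$, and
$\hat G\le2C_2B^2$ by Theorem~\ref{thm:kkt}. Apply also the uniform bound
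(\ref{eq:pb}) to the same $u$ examples. The smaller of the two bounds gives
\[
e_\D(\hw)\le c\,\frac{k_U+B^2\ln(2+\min\{C_2,u/B^2\})+\ln(1/\delta)}{u}.
\]
Substituting (\ref{eq:trans}) and using $u\le n\le2u$ completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\emph{Parameters.}
Use the distribution (\ref{eq:data}) with
\[
L=\lfloor2^{-12}B^2\rfloor,\qquad
N=\Big\lfloor\min\Big\{2^{-20}C_2,\sqrt{\tfrac{n}{4L}}\Big\}\Big\rfloor,
\qquad p=1-(2N)^{-1/n}.
\]
The assumptions give $L\ge1$ and $N\ge64$. We have
$\ln(2N)/(2n)\le p\le\ln(2N)/n$, so the rare types have total probability
$LNp\le LN^2/n\le1/4$. The weight vector given after (\ref{eq:margins}) shows
that $\D\in\mathcal P_B$ and
\begin{equation}\label{eq:F}
F\le2^{11}L\le B^2/2 .
\end{equation}

\emph{A likely sample.}
Call a rare type \emph{seen} if it occurs among the $n$ examples, with either
label. Let $Y_l$ be the number of unseen rare types in simplex $l$. Then
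\[
\E Y_l=N(1-p)^n=\tfrac12,\qquad
\E\,Y_l(Y_l-1)=N(N-1)(1-2p)^n\le\tfrac14 .
\]
Since $I(Y_l=1)\ge Y_l-Y_l(Y_l-1)$, we get $\Pr(Y_l=1)\ge1/4$. The number of
simplices with $Y_l=1$ is at most $L$ and has mean at least $L/4$. It is
therefore at least $L/8$ with probability at least $1/7$.

An example is common and has a given label with probability at least $3/8$. By
Hoeffding's inequality, except with probability $4e^{-m/32}$, the common
examples of each label make up at least a quarter of the $m$ labeled examples
and at least a quarter of all $n$ examples. As $m\ge2^{14}$, all these events
hold together with probability at least $1/8$. Fix such a sample, and let
$a_1,a_2,b_1,b_2,\bm\theta$ be the coordinates of $\hw$.

\emph{Consequences of the small objective value.}
The hinge terms of the second view on the common examples give
$(m/4)(1-a_2-yb_2)\le F$ for $y=\pm1$. By (\ref{eq:F}) and $m\ge4B^2$, we have
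$a_2\pm b_2\ge1/2$. In particular,
\begin{equation}\label{eq:a2}
a_2\ge1/2,\qquad |b_2|\le a_2 .
\end{equation}
Let $\zeta_y=a_1-a_2+y(b_1-b_2)$ be the difference of the two margins on a
common example with label $y$. There are at least $n/4\ge LN$ such examples.
Hence $C_2LN\zeta_y^2\le F$, and $|\zeta_y|\le1$.

Write $o_{l,j}=\bm\theta^\top\vv_{l,j}$. For each seen type $(l,j)$, choose one
example $i$ of that type. By (\ref{eq:margins}),
\begin{equation}\label{eq:res}
o_{l,j}-\kappa a_2=y_ir_i-\zeta_{y_i},
\end{equation}
where $y_i$ is the hidden label if the example is unlabeled. Consequently
\[
\sum_{(l,j)\text{ seen}}(o_{l,j}-\kappa a_2)^2
\le2\sum_{i\text{ rare}}r_i^2+2LN(\zeta_1^2+\zeta_{-1}^2)
\le2\sum_{i=1}^nr_i^2\le\frac{2^{12}L}{C_2}.
\]
The Cauchy--Schwarz inequality and $C_2\ge2^{20}N$ now give
\begin{equation}\label{eq:l1}
\sum_{(l,j)\text{ seen}}|o_{l,j}-\kappa a_2|\le L/16 .
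\end{equation}
At most $L/16$ simplices contribute more than one to this sum. So at least
$L/16$ simplices have $Y_l=1$ and contribute at most one.

\emph{The errors.}
Consider one of these simplices, and let $(l,j^*)$ be its unseen rare type. By
(\ref{eq:kkt}), $\bm\theta$ lies in the span of the seen vertices. Each of them
has equal coordinates at $(l,0)$ and $(l,j^*)$, so $o_{l,0}=o_{l,j^*}$. Since
$\sum_{j=0}^N\vv_{l,j}=\mathbf0$ and $(N-1)\kappa\ge19$,
\[
o_{l,j^*}=-\frac12\sum_{j:\,(l,j)\text{ seen}}o_{l,j}\le-\frac{19a_2-1}{2}.
\]
By (\ref{eq:margins}) and (\ref{eq:a2}), an example of type $(l,j^*)$ with
either label has margin
\[
\zeta_y+2(a_2+yb_2)+\kappa a_2+o_{l,j^*}
\le1+\frac92a_2-\frac{19a_2-1}{2}=\frac32-5a_2<0 .
\]
Thus $e_\D(\hw)\ge Lp/16\ge L\ln(2N)/(32n)$. Part (i) follows because
$L\ge2^{-13}B^2$, $C_2\ge2^{26}$ and
$2N\ge\min\{2^{-20}C_2,\,32\sqrt{n/B^2}\}$.

\emph{The single-view SVMs.}
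In any of the three representations, let $\mathbf a$ be the average of the
signed feature vectors $y\x$ of the two common examples. The weight vector
$\mathbf a/\|\mathbf a\|^2$ has margin exactly one on common examples and at
least one on rare examples. For each label, spread a total multiplier
$1/(2\|\mathbf a\|^2)\le9/2$ evenly over the labeled common examples, and give
the other examples multiplier zero. Every multiplier is at most one, so the
optimality conditions of the SVM hold for any $C\ge1$. The SVM therefore returns
$\mathbf a/\|\mathbf a\|^2$, which has true error zero. This proves (ii).

\emph{The absolute penalty.}
Take $N=\lfloor\sqrt{n/(4L)}\rfloor$ instead. Inequalities (\ref{eq:F}) and
(\ref{eq:a2}) are unchanged. The vector $\bm\theta$ still lies in the span of
the seen vertices, since an orthogonal component would only increase the norm.
Now $C_2\sum_i|r_i|\le F$. This gives $|\zeta_y|\le1$, and by (\ref{eq:res}) the
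left-hand side of (\ref{eq:l1}) is at most
$\sum_i|r_i|\le2^{11}L/C_2\le L/16$. The rest of the proof is the same.

\end{document}
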